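# Fair $k$-Median with Multiple Colors Is Hard to Approximate Below Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering, every input point has one of $\ell$ colors, and every cluster must contain equally many points of each color. Böhm, Fazzone, Leonardi and Schwiegelshohn (2020) turned any $\alpha$-approximation for unconstrained $k$-median into an $(\alpha+2)$-approximation for fair $k$-median. They asked whether such a loss is necessary.

We show that it is, and that the constant $2$ cannot be lowered. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, fair $k$-median has no polynomial time $(3-20/\ell)$-approximation, even when $(1+\varepsilon)$-approximate unconstrained solutions are supplied with the input. The bound also applies to algorithms that place centers anywhere, split points fractionally, or violate fairness by an additive $n^{1-\varepsilon}$. For metric fair $k$-means we obtain a lower bound of $5-O(1/\ell)$. Both bounds exceed the ratios achievable without fairness.

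## 1 Introduction

Chierichetti, Kumar, Lattanzi and Vassilvitskii [8] introduced clustering in which two populations are represented equally in each cluster. The main algorithms for more populations first solve an unconstrained problem and then repair the solution. Bera et al. [3] cluster the whole input and reassign points by linear programming, at the price of a small additive violation of fairness. Böhm et al. [5] cluster one color and attach the other colors by perfect matchings, which gives exact fairness. For $k$-median, both methods turn a ratio $\alpha$ into $\alpha+2$.

The value of $\alpha$ has since dropped to $2+\varepsilon$ [6, 9] and, in a recent preprint, to the optimal $1+2/e+\varepsilon$ [15]. The additive term is now the larger part of the guarantee. Böhm et al. single out as their hardest open problem whether this loss is inherent, that is, whether fairness makes clustering strictly harder to approximate.

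### 1.1 Our Contribution

We answer this question for $k$-median and $k$-means in general metrics.

**Theorem 1** (Informal, see Theorems 2 and 3). *For every $\varepsilon>0$, with $O(1/\varepsilon)$ colors, fair $k$-median is hard to approximate within $3-\varepsilon$, and fair $k$-means is hard to approximate within $5-\varepsilon$. The first bound holds on instances for which near-optimal unconstrained solutions are given.*

On these instances the algorithm of [5] has ratio $3+\varepsilon$, so it is optimal there. Moreover, neither of the usual relaxations, fractional assignment and additive violation, removes the loss. The fractional problem with an unbounded number of centers from a finite set is a linear program. The hardness therefore comes from the interaction of fairness with the bound $k$.

### 1.2 Related work

**Fair Clustering.** Besides [3, 5, 8], Bercea et al. [4] give algorithms with additive violation. By copying each point once per color, fair $k$-median inherits the hardness factor $1+2/e$ of $k$-median [12], and the factor $2$ for arbitrary centers in $\ell_\infty$ [10]. Such bounds do not separate the two problems. Böhm et al. also show APX-hardness for $k=n$ and three colors.

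The closest lower bound is due to Cheng, Mo, Song and Ding [7]. They prove that $3$ is the threshold for fractional Euclidean fair $k$-means in fixed dimension, in the more general model of overlapping groups with lower and upper bounds. We use only a constant number of disjoint, equally large colors. Hardness results for other notions of fairness appear in [2, 16].

**Sparse Constraint Systems.** Our starting point is the PCP of Minzer and Zheng [14]. Sparsifying a constraint system at random goes back to Trevisan [17]. The union bound in Proposition 1 adapts the argument of Lee and Manurangsi [13] to random lifts of a fixed graph. Labeling a variable with an assignment to its whole neighborhood is borrowed from Dinur's powering step [11]. The potentials in Section 2.4 are an instance of duality for transportation problems.

### 1.3 Preliminaries and Problem Definition

The input is a multiset $A=A^{(1)}\uplus\dots\uplus A^{(\ell)}$ in a finite metric space $(V,d)$, where each color $A^{(j)}$ has $n$ points. A *$k$-clustering* assigns each point to one of at most $k$ centers. Its $k$-median cost is the sum of the assignment distances, and its $k$-means cost is the sum of their squares.

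A clustering has *violation* $\nu$ if, in each cluster, the numbers of points of any two colors differ by at most $\nu$. It is *fair* if $\nu=0$. A *fractional fair* clustering gives each center $c$ a mass $\mu(c)\ge0$ and transports each $A^{(j)}$, with unit mass per point, to $\mu$. Minimizing its $k$-median cost is the $k$-sparse 1-Wasserstein barycenter problem.

Centers are *arbitrary* if they may lie in any metric space containing $V$. Finite metrics embed isometrically into $\ell_\infty$, so this covers $(k,1,\infty)$-clustering as defined in [5].

The *excess* of a graph is its number of edges minus its number of vertices. A *game* is a bipartite graph with a constraint on the two endpoint labels of each edge. Its *value* is the largest fraction of constraints satisfied by one labeling.

**Fact 1** (Minzer and Zheng [14], Theorem 1.3). *For every $\delta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish games with alphabet size $q$ and value at least $1-\delta$ from those with value at most $q^{-(1-\delta)}$.*

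## 2 Hardness of Fair $k$-Median

**Theorem 2.** *Fix $\ell>10$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm, given $A$, $k$ and $T$, distinguishes the following cases.*

- ***Yes:*** *There is a fair $k$-clustering with centers in $A$ and $k$-median cost at most $T$.*
- ***No:*** *Every $k$-clustering with arbitrary centers that is fractional fair, or has violation at most $n^{1-\varepsilon}$, costs more than $(3-20/\ell)T$.*

*This remains true if the algorithm also receives $k$ points of $A$ that, in the Yes case, form a $(1+\varepsilon)$-approximate unconstrained solution for $A$ and for every $A^{(j)}$.*

We first describe the idea. Most points sit at *stations*, each of which holds one point of every color. A station with its own center costs nothing, but the bound $k$ forces about $t$ stations to close. This costs $t$ per color. A few unbalanced points at the boundary also force each color to flow through the instance in its own direction. Passing this flow from station to station costs about $2t$ per color.

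In the Yes case there is a hidden set of $t$ stations whose displaced points carry all the flows at once, so the total cost is $t$ per color. Any solution that combines the two tasks in this way contains a large subgraph that branches everywhere. In the No case there is no such subgraph, and the two costs add up to $3t$.

### 2.1 A Constraint System with Few Satisfiable Cycles

**Proposition 1.** *Fix a bipartite graph $\Gamma$, a number $\beta\in(0,1)$ and an integer $g$. There is a randomized polynomial time reduction from SAT to games on a graph $B$ of girth greater than $g$, with constant alphabet size. For some $m$, the graph $B$ has $m$ vertices above each vertex of $\Gamma$ and a matching above each edge of $\Gamma$. With probability at least $2/3$, the following holds.*

- ***Yes:*** *If the formula is satisfiable, some labeling satisfies at least $(|E(\Gamma)|-\beta)m$ edges.*
- ***No:*** *Otherwise, for every vertex set $U$, every labeling satisfies at most $|U|+\beta m$ edges inside $U$.*

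*Proof.* Apply Fact 1 with $\delta=\beta/(8|V(\Gamma)|+2|E(\Gamma)|)$ and a large $q$. Replicate all edges equally until every degree is at least a large constant $d_0$. Let $m$ be the resulting number of edges.

Above each left vertex of $\Gamma$, place $\deg(u)$ copies of every left vertex $u$ of the game. Do the same on the right. For each edge of $\Gamma$ and each game vertex $u$, independently choose a uniformly random bijection between the edges at $u$ and the copies of $u$. Each game edge now joins two copies and keeps its constraint. This gives a perfect matching above each edge of $\Gamma$.

Reveal the ball of radius $g$ around a vertex edge by edge. Each new edge ends at a copy that is uniform among at least $d_0-O(1)$ choices, so it closes a cycle with probability $O(1/d_0)$. For large $d_0$, with probability at least $0.9$, at most $\beta m/2$ edges lie on cycles of length at most $g$. Delete these edges to obtain $B$. Each perfect matching used every game edge exactly once, so the Yes statement follows.

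For the No statement, fix $U$ and a labeling of $U$. A *potential edge* consists of an edge of $\Gamma$, a game edge $uv$, and a copy of each of $u$ and $v$. Give it weight $1/(\deg(u)\deg(v))$. Choosing a random copy of each game vertex defines a random partial labeling of the game. Hence the satisfied potential edges inside $U$ have total weight at most $|E(\Gamma)|\,m\,q^{\delta-1}$.

Since $a(a-1)\cdots(a-i+1)\ge(a/e)^i$, any $h$ potential edges appear together with probability at most $e^{2h}$ times the product of their weights. Take $h=|U|+\lceil\beta m\rceil$. The probability that at least $h$ edges inside $U$ are satisfied is at most
$$\frac{\big(e^2|E(\Gamma)|\,m\,q^{\delta-1}\big)^h}{h!}\le\left(\frac{e^3|E(\Gamma)|\,q^{\delta-1}}{\beta}\right)^h\le q^{-(1-2\delta)h}.$$
There are $q^{|U|}$ labelings of $U$, and $|U|-(1-2\delta)h\le-\beta m/4$. The total failure probability is therefore at most $(2^{|V(\Gamma)|}q^{-\beta/4})^m<0.1$. ∎

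We call the vertices of $B$ *variables*. We write $d_B$ for distance in $B$, and $\mathrm{Ball}(v,i)$ for the set of variables within distance $i$ of $v$.

A clustering may use several labels of one variable, so we need a stronger form of the No statement. An *$r$-immersion* is a graph $Y$ with labeled vertices and a homomorphism to $B$ such that:

- distinct neighbors of a vertex lie above distinct variables;
- at most $r$ vertices lie above each variable;
- the labels on each edge satisfy the constraint below it.

**Lemma 1.** *Fix $\Gamma$ and $r$. If $\beta$ is small enough and $g$ is large enough, then in the No case every $r$-immersion has excess at most $m/r$.*

*Proof.* Suppose $Y$ has excess greater than $m/r$. Non-backtracking walks in $Y$ project to non-backtracking walks in $B$. Thus $Y$ has girth greater than $g$, and every subtree of diameter at most $g$ projects injectively.

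Let $\lambda=2r^2|V(\Gamma)|$. Repeatedly delete a vertex of degree at most one, or $\lambda$ consecutive vertices of degree two. The first operation does not lower the excess, and the second lowers it by at most one. Since $Y$ has at most $r|V(\Gamma)|m$ vertices, the remaining excess is greater than $m/(2r)$.

Every non-backtracking walk can now be extended by $\lambda$ steps in at least two ways. Let $D=h\lambda$ for a large integer $h$, and let $g\ge8D+1$. Every ball of radius $D$ then has at least $2^h$ vertices.

Choose a maximal set of *roots* at pairwise distance greater than $2D$. There are at most $r|V(\Gamma)|m2^{-h}$ of them. Breadth-first search from the roots partitions $Y$ into trees of depth at most $2D$, which we call *cells*. More than $m/(2r)$ edges lie outside these trees. By the girth bound, each such edge $f$ joins two different cells, and these two cells together project injectively. Let $P_f$ be the path through $f$ between their roots. It has at most $4D+2$ vertices.

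Keep each cell independently with probability $\theta=1/(2r(4D+2))$. Say that $f$ *survives* if its two cells are kept and no other kept cell has a vertex above the projection of $P_f$. At most $r(4D+2)$ cells have such a vertex, so $f$ survives with probability at least $\theta^2/2$.

The union of the paths $P_f$ over all surviving edges projects injectively. It is therefore a subgraph of $B$ satisfied by a single labeling. Its excess is at least the number of surviving edges minus the number of kept cells. In expectation, this is at least
$$\frac{\theta^2m}{4r}-\theta r|V(\Gamma)|m2^{-h}\ge\frac{\theta^2m}{8r}$$
for large $h$, because $1/\theta$ grows only linearly in $h$. Choosing $\beta<\theta^2/(8r)$ contradicts Proposition 1. ∎

### 2.2 The Instance

Let $\rho$ be a large even integer, and set $L=\rho^3$ and $M=\rho^4$. From now on, $O(\cdot)$ hides factors that depend only on $\ell$. Define
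$$P=\Big\{x\in\mathbb Z^\ell:\ \sum_i x_i=0,\ |x_i|\le L\text{ for }i<\ell\Big\},\qquad Q=\{x+e_j:\ x\in P,\ j\in[\ell]\}.$$
Then $|Q|=(1+O(1/L))|P|$. The graph $\Gamma$ has left side $P$ and right side $Q$. It joins $x$ to $x+e_j$ by an edge of *direction* $j$. Variables and edges of $B$ inherit their sides and directions from $\Gamma$, and $B$ has maximum degree at most $\ell$. We write $x(v)$ for the vector below a variable $v$.

The remaining constants are chosen after $\rho$, in this order: $s$ in Lemma 4, then $R$ in Lemma 3, and finally a sufficiently small $\beta$ and a sufficiently large $g>4M$.

> **Algorithm 1: Reduction to Fair $k$-Median**
>
> 1. Obtain $B$ and $m$ from Proposition 1. Set $t=\rho|P|m$.
> 2. A *view* of a variable $v$ is a labeling of $\mathrm{Ball}(v,R)$ that satisfies all edges inside this ball.
> 3. Create a *group* of $\rho$ *stations* for each view of each left variable. Create one *hub* for each view of each right variable.
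> 4. Join a station and a hub by an edge of length $1$ if their variables are adjacent and their views agree wherever both are defined.
> 5. Create a *terminal* for each right variable $w$ such that $x(w)-e_j\notin P$ for some $j$. Join it to all hubs of $w$ by edges of length $3\rho$.
> 6. Let $V$ consist of all stations, hubs and terminals. Let $d$ be the shortest path metric, truncated at $M$.
> 7. Place one point of each color at each station. At the terminal of $w$, place $\rho$ points of each color $j$ with $x(w)-e_j\notin P$. Call this multiset $A_0$.
> 8. Let $n_{\rm st}$ be the number of stations. Reject if $n_{\rm st}<t-m$. Otherwise set $k=n_{\rm st}-t+3|Q|m$.

Each color has $\rho(|Q|-|P|)m=O(t/L)$ terminal points, so $A_0$ is balanced. Also $|Q|m=O(t/\rho)$.

Let $\pi v$ denote the variable of $v\in V$. We have $d_B(\pi v,\pi v')\le d(v,v')$ whenever $d(v,v')<M$. Distinct stations are at distance at least $2$.

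Define the potentials $\varphi_j(v)=x_j(v)-\frac1\ell\sum_i x_i(v)$. They satisfy $\sum_j\varphi_j=0$ and $|\varphi_j|=O(L)$. Moreover,
$$-\sum_{j=1}^{\ell}\ \sum_{\text{terminal points }p\text{ of color }j}\varphi_j(\pi p)=(\ell-1)t.\tag{1}$$
To see this, put $\rho m$ tokens of each color on every $x\in P$. Their total potential is zero. Move each token of color $j$ by $e_j$, which raises its potential by $1-1/\ell$. Counting terminal points as well, every vector of $Q$ now holds $\rho m$ of each color, so the total is zero again.

**Lemma 2.** *In the Yes case, Algorithm 1 does not reject, and $A_0$ has a fair $k$-clustering with centers in $V$ whose $k$-median and $k$-means costs are at most $\ell t+O(t/\rho)$. Moreover, one can compute $k$ centers in $V$ that form a $(1+O(1/\rho))$-approximate unconstrained $k$-median solution for $A_0$ and for each color.*

*Proof.* Fix the labeling from Proposition 1. Call a variable *intact* if no variable within distance $R+1$ has a violated or missing edge. For small $\beta$, all but $m/M^3$ variables are intact. If the restriction of the labeling to $\mathrm{Ball}(v,R)$ is a view, call the corresponding group or hub *planted*. This happens for every intact variable and for its neighbors. In particular, at least $t-m$ stations are planted.

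Each station that is not planted forms its own cluster. For each intact right variable $w$, open its planted hub. For each color $j$, assign to this hub the $\rho$ points of color $j$ in the adjacent planted group in direction $j$. If $x(w)-e_j\notin P$, use the terminal points of $w$ instead.

These clusters are balanced, so the remaining points are balanced too. There are $O(\rho m/M^3)$ of them, and we add them to any one cluster. We have used at most $k$ centers. For either objective, the cost is at most
$$\ell t+9\rho^2\cdot O(t/L)+M^2\cdot O(\rho m/M^3)=\ell t+O(t/\rho).$$

For the last claim, the planted edges of direction $1$ show that groups and hubs have a matching of size $\lceil|P|m-m/\rho\rceil$. Compute any such matching. Open its hubs, all terminals, and all stations outside its groups. These are at most $k$ centers, and each color pays at most $t$. Conversely, any $k$ centers leave at least $n_{\rm st}-k=t-O(t/\rho)$ stations at distance at least $1$. ∎

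### 2.3 Branching Sets Are Small

An *anchor* is a pair $a=(z_a,u_a)$ of a variable and a station with $d_B(z_a,\pi u_a)\le2\rho$. Two anchors $a,b$ are *linked* if $z_a\ne z_b$ and $d(u_a,u_b)\le4\rho$. In that case $B$ has a unique shortest path from $z_a$ to $z_b$, and its length is at most $8\rho$. The *direction of the link at $a$* is the direction of the first edge of this path.

**Lemma 3.** *Fix $s$. For suitable $R$, $\beta$ and $g$, the following holds in the No case. Let $X$ be a family of anchors in which each variable occurs as $z_a$ at most $s$ times. If every member of $X$ has links to members of $X$ in at least three directions, then $|X|\le m/s$.*

*Proof.* Set $r=\max\{4s^2,\,s\ell^{8\rho+1}\}$, $K=\ell r^4|V(\Gamma)|$ and $R=K+14\rho$. Take $\beta$ and $g$ as required by Lemma 1.

If $a$ and $b$ are linked, a shortest path from $u_a$ to $u_b$ avoids terminals. All views along it agree on $\mathrm{Ball}(\pi u_a,R-4\rho)$. Hence the views of $u_a$ and $u_b$ are defined and agree on $\mathrm{Ball}(v,K)$ for every variable $v$ on the path from $z_a$ to $z_b$.

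For each anchor, choose three links in different directions. For $0\le i\le K$, build a graph $Y_i$ as follows. On the path of each chosen link, replace each variable $v$ by the pair consisting of $v$ and the common view restricted to $\mathrm{Ball}(v,i)$. Then take the union of these paths. Label each pair with the value that its view gives to $v$.

All edges of $Y_i$ are satisfied. At most $s\ell^{8\rho+1}\le r$ vertices lie above any variable. Every vertex has degree at least two, and at least $|X|/s$ vertices have degree at least three. So $Y_i$ has excess at least $|X|/(2s)$.

Restriction maps the vertices of $Y_i$ above $v$ onto those of $Y_{i-1}$ above $v$. Call $v$ *unstable at $i$* if this map is not injective. Each variable is unstable for at most $r$ values of $i$. For some $i\in[K]$, therefore, at most $r|V(\Gamma)|m/K$ variables are unstable. Delete all vertices of $Y_i$ above them. Degrees are at most $\ell r$, so this removes at most $m/r$ edges.

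What remains is an $r$-immersion. Indeed, suppose a vertex above $v$ has two neighbors above the same variable $w$. Both agree with it on $\mathrm{Ball}(w,i-1)\subseteq\mathrm{Ball}(v,i)$. Since $w$ is stable, they coincide. Lemma 1 now gives $|X|/(2s)\le2m/r$, and hence $|X|\le m/s$. ∎

### 2.4 The Two Costs Add Up

**Lemma 4.** *For a suitable $s$, the following holds in the No case. Consider a fractional fair clustering of $A_0$ with at most $k$ arbitrary centers and $k$-median cost $C\le5\ell t$. Let $H$ be the total mass $\mu$ of the centers that are hubs. Then*
$$\Big(1+\frac6\ell\Big)C\ \ge\ 2(\ell-1)t+\ell\max\{t,H\}-O(t/\rho).$$

*Proof.* Call a center *near* a station if their distance is less than $1-1/\rho$. A center is near at most one station. Call a station *closed* if no center is near it, and let $N$ be the number of closed stations. Then $N\ge n_{\rm st}-k=t-O(t/\rho)$. The bound on $C$ gives $N=O(t)$.

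**Step 1: placing the centers in $B$.** For a center $c$, let $V_c=\{v\in V:d(v,c)<M/2\}$. Any $v,v'\in V_c$ satisfy $d_B(\pi v,\pi v')\le d(v,c)+d(v',c)<M$. Since $g>4M$, these variables lie in a ball of $B$ that is a tree and preserves their distances.

Regard the edges of this tree as unit intervals. Pairwise intersecting balls in a tree have a common point. So there is a point $\tilde z(c)$ of the tree within distance $d(v,c)$ of $\pi v$ for every $v\in V_c$. If $c\in V$, take $\tilde z(c)=\pi c$. If $V_c$ is empty, take any left variable.

Round $\tilde z(c)$ to a random endpoint $z(c)$ of its edge, preserving its expected position on that edge. Call $c$ a *right center* if $z(c)$ is a right variable. If $c$ is near a station $u$ and $z(c)=\pi u$, move $c$ onto $u$ and say that it *resides* there. Merge centers that reside at the same station.

Mass *stays* if it lies at a station and is assigned to the center residing there. All other mass is *shipped*. Define a surrogate cost $\kappa$ per unit of mass. It is $0$ for mass that stays, and for mass shipped from $v$ to $c$ it is
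$$\kappa=\max\big\{1,\ \min\{d_B(\pi v,z(c)),\,M/2\}\big\}.$$

We compare $\kappa$ with the original distance $d(v,c)$.

- If $c$ is near the station $v$, then $\kappa=1$ with probability at most $d(v,c)$, and $\kappa=0$ otherwise.
- For other station mass, $\mathbb E\kappa\le\max\{1,d(v,c)\}\le d(v,c)/(1-1/\rho)$.
- For terminal mass, $\mathbb E\kappa\le d(v,c)+1$.

Thus the expected total surrogate cost is at most $C+O(t/\rho)$.

The expected number of right centers is $O(t)$. Indeed, the center closest to a non-closed station becomes a right center with probability at most its distance to that station, and these distances sum to at most $C$. The number of other centers is at most $k-(n_{\rm st}-N)\le N$.

Fix an outcome for which the surrogate cost plus $1/\rho$ times the number of right centers is at most its expectation. Then the total surrogate cost $C'$ satisfies $C'\le C+O(t/\rho)$, and there are $O(\rho t)$ right centers. Moving the centers has at most doubled each assignment distance, so the true cost is still $O(t)$.

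**Step 2: no station both sends and receives.** Suppose a station $u$ ships mass of color $j$ to $c$, while its resident center receives mass of color $j$ from elsewhere. Send the incoming mass directly to $c$ and let the same amount stay at $u$. This lowers the shipped mass. By the triangle inequality, it increases neither the surrogate cost nor the true cost. We may therefore assume that this situation does not occur.

The amount shipped out of a given station, or into a given center, is now the same for all colors. Let $\Delta$ be the total shipped mass of one color, and let $H'$ be the total mass of the right centers. Then
$$N\le\Delta,\qquad H\le H'\le\Delta,\qquad \Delta\le C'/\ell.\tag{2}$$

**Step 3: tight shipments.** For mass of color $j$ assigned from $v$ to $c$, define its *gain* to be $\gamma=x_j(z(c))-x_j(\pi v)$. The set $P\cup Q$ has $\ell_1$-diameter $O(L)\le M/2$, so $\kappa\ge\|x(z(c))-x(\pi v)\|_1$. If $v$ is a station, the coordinates of this difference sum to $\mathbf 1[c\text{ right}]$. If $v$ is a terminal, their sum is at most zero. Hence
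$$\kappa\ge2\gamma-\mathbf 1[c\text{ right}]\ \text{ for stations},\qquad \kappa\ge2\gamma\ \text{ for terminals}.\tag{3}$$

Call a shipment from a station *tight* if $\kappa\le2\gamma$. Every other shipment from a station has $\kappa\ge2\gamma+1$. Call a shipment *short* if $d(v,c)\le\rho$. The shipments that are not short have total mass $O(t/\rho)$.

For a short shipment from a station $u$, the shortest path in $B$ from $\pi u$ to $z(c)$ has length at most $\rho+1$. It alternates between *forward* steps, from left to right, and backward steps, beginning with a forward step.

If the shipment is tight and has color $j$, then $\gamma\ge1$ and the path has at most $2\gamma$ steps. So it has at most $\gamma$ forward steps. Only forward steps of direction $j$ increase $x_j$. Therefore *the path is nonempty, and all its forward steps have direction $j$*.

This has two consequences for short tight shipments of different colors $j\ne j'$.

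- **(a)** Suppose they go from stations $u,u'$ to the same center. Their paths share only a final segment, which contains no forward step. So the path from $\pi u$ to $\pi u'$ starts with the first edge of the shipment from $u$. The anchors $(\pi u,u)$ and $(\pi u',u')$ are linked, with direction $j$ at the former.
- **(b)** Suppose they go from the same station $u$ to right centers $c,c'$. Their first edges differ, so the path from $z(c)$ to $z(c')$ passes through $\pi u$. It starts with the last edge of the shipment to $c$, which has direction $j$.

**Step 4: few shipments are tight.** Let $X_1$ contain the anchor $(\pi u,u)$ for each closed station $u$. For each right center $c$ that receives a short shipment from a station, choose such a station $u(c)$. Let $X_2$ be the family of the anchors $(z(c),u(c))$. In situation (b) we have $d(u(c),u(c'))\le4\rho$, so the anchors of $c$ and $c'$ are linked, with direction $j$ at the former. Both families have size $O(\rho t)$.

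Process each family as follows. First set aside all anchors whose variable occurs more than $s$ times. Then repeatedly *peel* off an anchor that has links to the remaining anchors in at most two directions. By Lemma 3, at most $m/s$ anchors remain.

Let $S$ be the set of variables of all anchors that were set aside or remain. Then $|S|=O(\rho t/s)$. Define
$$\chi(v)=\min\Big\{1,\ \frac{\max\{0,\ d_B(v,S)-2\rho\}}{M}\Big\}.$$

Call a short tight shipment from $u$ *relevant* if $\chi(\pi u)>0$. Every anchor at either end of a relevant shipment was peeled. Let $G_1$ be the relevant mass that leaves closed stations, and let $G_2$ be the relevant mass that enters right centers. Both are summed over all $\ell$ colors. We claim that
$$G_1\le3\Delta\qquad\text{and}\qquad G_2\le3\Delta.\tag{4}$$

To bound $G_1$, fix a center. Among its relevant shipments from closed stations, choose one whose station was peeled last. Call the color of that shipment the *special color* of the center. Over all centers, shipments of the special color have mass at most $\Delta$.

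Now consider any other shipment counted by $G_1$, from $u$ and of color $j$. By (a), the anchor of $u$ has a link in direction $j$ to an anchor peeled later. For each $u$ there are at most two such $j$. Thus $G_1\le\Delta+2N$.

The bound on $G_2$ is symmetric. For each station, choose a relevant shipment to a right center whose anchor was peeled last, and call its color special. Shipments of special colors have total mass at most $\Delta$. By (b), the other relevant shipments into a right center $c$ use at most two colors, so they have mass at most $2\mu(c)$. Thus $G_2\le\Delta+2H'$. Together with (2), this proves (4).

**Step 5: the total gain is large.** Below, $\sum$ runs over all assigned mass, where $v$ is its origin, $c$ its center and $j$ its color. Every center and every station holds equal amounts of all colors, and $\sum_j\varphi_j=0$. Therefore only terminal points contribute to
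$$\sum\big[(\chi\varphi_j)(z(c))-(\chi\varphi_j)(\pi v)\big].\tag{5}$$

At most $|S|\,\ell^{M+2\rho+1}$ variables have $\chi<1$. Each of them carries at most $\ell\rho$ terminal points, of potential $O(L)$. Choose $s$, depending only on $\ell$ and $\rho$, so that these points contribute $O(t/\rho)$ in total. By (1), the sum (5) is then at least $(\ell-1)t-O(t/\rho)$.

We have $|\chi(z(c))-\chi(\pi v)|\le2\kappa/M$. Replacing $\chi(z(c))$ by $\chi(\pi v)$ in (5) therefore changes the sum by $O(LC'/M)=O(t/\rho)$. Also, $\varphi_j(z(c))-\varphi_j(\pi v)$ is at most $\gamma$ for station mass and at most $\gamma+1$ for terminal mass. Writing $\chi=\chi(\pi v)$, we obtain
$$\sum\chi\gamma\ge(\ell-1)t-O(t/\rho).\tag{6}$$

Terminal mass satisfies $\kappa\ge2\chi\gamma$. Station mass satisfies both of the following:
$$\kappa\ge2\chi\gamma+\mathbf 1[v\text{ closed}]-\chi\,\mathbf 1[\text{tight}]\big(\mathbf 1[v\text{ closed}]+\mathbf 1[c\text{ right}]\big),$$
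$$\kappa\ge2\chi\gamma+\mathbf 1[c\text{ right}]-2\chi\,\mathbf 1[\text{tight}]\,\mathbf 1[c\text{ right}].$$
Both inequalities are linear in $\chi$, and they are trivial for mass that stays. For shipped mass, they hold at $\chi=0$ because $\kappa\ge1$. They hold at $\chi=1$ by (3) and the definition of tightness.

Sum each inequality over all station mass, add the terminal mass, and apply (4) and (6). This gives
$$C'\ge2(\ell-1)t+\ell\max\{N,H'\}-6\Delta-O(t/\rho).$$
The lemma follows from (2), together with $N\ge t-O(t/\rho)$ and $C'\le C+O(t/\rho)$. ∎

### 2.5 Proof of Theorem 2

Let $n_0$ be the number of points of each color in $A_0$, and let $n_1$ be the number of hubs. Set $W=(n_0+n_1)^{\lceil3/\varepsilon\rceil}$, where we may assume $\varepsilon<1$. The instance $A$ consists of $W$ copies of $A_0$ and one additional point of each color at every hub. It has polynomial size, and every element of $V$ now holds an input point.

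In the Yes case, use the clustering of Lemma 2 and put the additional points into any one cluster. The cost is at most $T=W(\ell t+O(t/\rho))$. The same lemma supplies the unconstrained solution.

In the No case, suppose a clustering of the permitted kind costs at most $3T$. At each center, keep as much mass from the copies of $A_0$ as possible, subject to keeping equally much of every color. Each color loses the same amount of this mass, namely at most $kn^{1-\varepsilon}+\ell n_1=o(W)$.

The average assignment distance is $O(1)$, so some center is within distance $2M$ of all of $V$. Send the lost mass there and divide all masses by $W$. This gives a fractional fair clustering of $A_0$ whose cost exceeds $1/W$ times the original cost by $o(1)$. By Lemma 4, the original cost is at least
$$W\left(\frac{3\ell-2}{\ell+6}\cdot\ell t-O(t/\rho)\right).$$
Since $\frac{3\ell-2}{\ell+6}=3-\frac{20}{\ell+6}$, this exceeds $(3-20/\ell)T$ for large $\rho$. ∎

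**Corollary 1.** *Suppose a polynomial time procedure receives $\alpha$-approximate unconstrained $k$-median solutions for $A$ and for each color. Suppose that, for all $\alpha\ge1$ and all $\ell$, it returns a clustering with constant violation and cost at most $\alpha+c$ times the fair optimum. Then $c\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Otherwise, apply Theorem 2 with $\varepsilon$ and $\ell$ such that $1+\varepsilon+c\le3-20/\ell$. ∎

The additive term in the guarantees of [3] and [5] is therefore optimal.

## 3 Hardness of Fair $k$-Means

The same instance gives a larger gap for squared distances. A step from one station to another now costs $4$, while closing a station still costs $1$ per color.

**Theorem 3.** *Fix $\ell>16$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, metric fair $k$-means with centers in $A$ has no polynomial time $(5-65/\ell)$-approximation. This holds even if the output may be fractional fair or have violation $n^{1-\varepsilon}$.*

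*Proof.* Use $A$, $k$ and $T$ from Section 2.5. Lemma 2 covers the Yes case. In the No case, suppose a clustering has $k$-means cost at most $(5-65/\ell)T$. As in Section 2.5, we obtain a fractional fair clustering of $A_0$ with centers in $V$ and $k$-means cost
$$C_2\le(5\ell-65)t+O(t/\rho).$$

All distances are integers, so its $k$-median cost satisfies $C\le C_2\le5\ell t$. Every integer $a\ge0$ satisfies $a^2\ge2a-\mathbf 1[a=1]$. Only mass assigned to a hub can travel distance exactly $1$, so $C_2\ge2C-\ell H$. Lemma 4 gives
$$C_2\ge4(\ell-1)t+2\ell\max\{t,H\}-60t-\ell H-O(t/\rho)\ge(5\ell-64)t-O(t/\rho).$$
For large $\rho$, this is a contradiction. ∎

In finite metrics, unconstrained $k$-median has a $(2+\varepsilon)$-approximation [6, 9], and unconstrained $k$-means has a $(4.9+\varepsilon)$-approximation [1]. Theorems 2 and 3 thus give the following separation.

**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for a sufficiently large constant number of colors, metric fair $k$-median and fair $k$-means are strictly harder to approximate than their unconstrained versions.*

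## 4 Conclusion and Future Work

We have shown that equal representation makes $k$-median and $k$-means harder to approximate. For $k$-median, given near-optimal unconstrained solutions, the best achievable ratio tends to exactly $3$ as the number of colors grows.

Our lower bound meets $\alpha+2$ only at $\alpha=1$. Without the supplied solutions, the threshold lies between $3$ and the value $3+2/e$ obtained from [5] and [15], and we do not determine it. Our argument also gives nothing for two colors or for Euclidean $k$-median. Finally, Proposition 1 is the only randomized step of the reduction. A deterministic version of it would give the same results under $\mathrm P\ne\mathrm{NP}$.

## References

[1] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

[2] S. Bandyapadhyay, E. Chlamtáč, Z. Friggstad, M. Jamshidian, Y. Makarychev, A. Vakilian. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378, 2024.

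[3] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS, 2019.

[4] I. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX, 2019.

[5] M. Böhm, A. Fazzone, S. Leonardi, C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892, 2020.

[6] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[7] K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.

[8] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS, 2017.

[9] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. STOC, 2025.

[10] V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. SODA, 2021.

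[11] I. Dinur. The PCP theorem by gap amplification. Journal of the ACM 54(3), 2007.

[12] K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC, 2002.

[13] E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. ITCS, 2024. arXiv:2309.04099.

[14] D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. STOC, 2024. arXiv:2404.07441.

[15] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[16] S. Thejaswi. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688, 2026.

[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.
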